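\documentclass[12pt]{article}
\usepackage{mathpazo}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Identifying Behavioral Types from a Few Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An analyst observes anonymous choice shares in several markets. Each market mixes the same $r$ behavioral types in unknown proportions. The choice probabilities of a type are common to all markets, and only their zero pattern is known. A classical matching condition decides whether some number of markets identifies the model, and $r$ markets are then enough. This paper determines, up to a factor of two, how many are needed. To every zero pattern that meets the condition and has no deterministic type it attaches a congestion index $\kappa$, defined by matchings between types and alternatives. For generic parameters, fewer than $\kappa$ markets leave the type distributions unidentified, while $2\lfloor\kappa\rfloor$ markets identify them and all type-level choice probabilities. The factor two cannot be lowered. The index can stay bounded as $r$ grows, so a fixed number of markets can identify arbitrarily many types.\\
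\textbf{JEL codes:} C18, C25, D91\\
\textbf{Keywords:} stochastic choice, aggregate data, finite mixtures, exclusion restrictions, matching.
\end{abstract}

\section{Introduction}

Choice data often reach the analyst as totals, such as sales by region or votes by district. The people behind the totals differ in what they notice and in what they would accept. A behavioral theory may say which alternatives each type of person could choose and say nothing about how often. Can the composition of the population be recovered from the totals and this qualitative knowledge?

Kops, Manzini, Mariotti and Pasichnichenko \cite{KMMP}, henceforth KMMP, raise this question. They show that the matrix $M$ of type-level choice probabilities generically has independent columns exactly when the types can be matched to distinct alternatives. This recovers the type distribution once $M$ is given. To recover $M$ as well, they use the joint distribution of three choices by the same individual, which requires linked records. Some additional data are unavoidable. When $M$ is unknown, one vector of totals fails to identify the type distribution as soon as two types share an alternative.

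This paper keeps the data anonymous and $M$ unknown, and adds variation across markets. Think of a regulator who wants to know how many households in each region consider only a narrow range of tariffs. She sees tariff shares by region. Regions differ in their mix of households, but a given type of household behaves in the same way everywhere. With $n$ alternatives, $r$ types and $K$ markets, her data are
\begin{equation}\label{eq:model}
P=M\Pi ,
\end{equation}
where the columns of the $n\times K$ matrix $P$ are the observed shares and the columns of the $r\times K$ matrix $\Pi$ are the type distributions. She knows where $M$ has zeros. Everything else on the right-hand side is unknown.

If $K\ge r$, the data generically reveal the column space of $M$, and the problem is a classical linear one. Identification holds if and only if, for each type $t$, the other types can be matched to alternatives that $t$ never chooses. Theories of limited consideration, however, easily generate many more types than there are markets. When $K<r$ the data no longer span the column space, and the problem is nonlinear. Counting equations and unknowns can then understate the number of markets required by an arbitrarily large factor.

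The main result, Theorem \ref{thm:main}, covers every zero pattern that satisfies the matching condition and gives each type at least two possible alternatives. It attaches to the pattern a \emph{congestion index} $\kappa$. The least number $K_{\min}$ of markets that generically identifies $M$ and $\Pi$ satisfies
\[
\kappa\ \le\ K_{\min}\ \le\ 2\lfloor\kappa\rfloor .
\]
The lower bound is attained, and the upper bound is attained to within one market.

The number of types has no role of its own in these bounds. Suppose that each alternative is possible for at most $\Delta$ types, and that for each ordered pair of types at least $3\Delta$ alternatives are possible for the first and not for the second. Then $4\Delta$ markets generically suffice, whatever the value of $r$ (Corollary \ref{cor:niche}). The theorem also gives conditions under which two linked choices can replace the three used by KMMP (Corollary \ref{cor:two}).

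The lower bound is a dimension count. The upper bound rests on a new result about assignment problems, Theorem \ref{thm:balanced}. It provides a single system of weights under which the $r$ matchings in the classical condition spread their demands evenly over the alternatives.

\subsection{Related literature}

Identification of behavioral types from repeated choices is studied by Dardanoni \emph{et al.}\ \cite{DMMT} and KMMP, who build on the tensor methods of Allman \emph{et al.}\ \cite{AMR}. Henry \emph{et al.}\ \cite{HKS} study mixtures in which an observed variable shifts the weights but not the components, as the market does here. Without zero restrictions they obtain partial identification.

The case $K\ge r$ is known. Its algebraic form is the rank condition of Koopmans \cite{Koopmans}. It reappears in the network component analysis of Liao \emph{et al.}\ \cite{Liao}, and Fritzilas \emph{et al.}\ \cite{Fritzilas} study it as a matching condition. Proposition \ref{prop:classical} restates it for stochastic matrices.

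The closest work on $K<r$ comes from biology and signal processing. Galbraith \emph{et al.}\ \cite{Galbraith} propose using fewer experiments than latent factors when each row of $M$ is sparse. Example \ref{ex:hub} shows that row sparsity alone does not determine how many are needed. Equation \eqref{eq:model} is also the problem of learning an overcomplete dictionary with known supports. Sitharam \emph{et al.}\ \cite{Sitharam} study local uniqueness in that problem through sparsity counts for exactly determined systems. Garfinkle and Hillar \cite{GH} prove uniqueness when many samples share each support. Wang and Yuan \cite{WY} derive uniqueness criteria from nonnegativity, which for matrices require factors of full rank. I know of no earlier result that determines the required number of markets within a constant factor for general zero patterns.

The proofs borrow several ideas. Draisma \cite{Draisma} bounds the rank of a derivative by letting parameters tend to zero at different rates. Fink and Rinc\'on \cite{FR} relate such limits of linear spaces to optimal matchings. The prices used below are those of the assignment game of Shapley and Shubik \cite{SS}. Rounding along a forest at the cost of a factor two follows Lenstra \emph{et al.}\ \cite{LST}. Passing from finitely many solutions to one by means of extra generic observations is familiar from matrix completion \cite{PBN}.

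\section{Framework and definitions}

Let $T$ be a set of $r$ types and $X$ a set of $n$ alternatives. The analyst knows the set $X_t\subseteq X$ of alternatives that type $t$ chooses with positive probability. These sets describe the \emph{possibility relation} of KMMP. Write $T_x=\{t:x\in X_t\}$ and $\Delta=\max_x|T_x|$. Throughout, every $T_x$ is nonempty and every $X_t$ has at least two elements.\footnote{Little is lost by excluding a type with only one possible alternative. If no other type can choose that alternative, the share of the type is observed and it can be set aside. Otherwise the argument for Proposition \ref{prop:classical}(i) shows that identification fails.}

A pair $(M,\Pi)$ is \emph{admissible} if the columns of both matrices are probability vectors, column $m_t$ of $M$ has support $X_t$, and all entries of $\Pi$ are positive. The admissible pairs form an open subset of an affine space. A property holds \emph{generically} if it fails only within a proper algebraic subvariety of that space.

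\begin{defn}
The model is \emph{generically identifiable from $K$ markets} if, for generic admissible $(M,\Pi)$, no other admissible pair has the same product.
\end{defn}

The definition asks for uniqueness among all admissible pairs, however distant, and it allows no relabeling of types.

\section{Characterizing identifiability of the type distributions}

\begin{defn}
A \emph{matching} is an injective map $\mu:T\to X$ with $\mu(s)\in X_s$ for all $s$. Its \emph{spare} alternatives are $F(\mu)=X\setminus\mu(T)$.

A \emph{$t$-exclusive matching} is an injective map $\nu:T\setminus\{t\}\to X\setminus X_t$ with $\nu(s)\in X_s$ for all $s\ne t$. Its \emph{spare} alternatives are $F(\nu)=X\setminus\big(X_t\cup\nu(T\setminus\{t\})\big)$.
\end{defn}

A $t$-exclusive matching reserves for $t$ everything that $t$ might choose, and still finds a distinct alternative for each other type. The following result is the classical one \cite{Koopmans,Liao,Fritzilas}.

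\begin{prop}\label{prop:classical}
(i) If some type $t$ has no $t$-exclusive matching, then $\Pi$ is not identified at any admissible parameter, whatever the value of $K$.

(ii) If every type has an exclusive matching, then the model is generically identifiable from $r$ markets.
\end{prop}

\begin{proof}
See Appendix \ref{app:classical}.
\end{proof}

\subsection{The number of markets}

Suppose that every type has an exclusive matching. For $Z\subseteq X$, let $\rho_0(Z)$ be the largest number of alternatives in $Z$ that a matching leaves spare. Let $\rho_t(Z)$ be the corresponding number for $t$-exclusive matchings. A $t$-exclusive matching becomes a matching when $t$ is given any element of $X_t$. It follows that $\rho_t(Z)\le\rho_0(Z)$, and that $\rho_0(Z)\ge1$ for nonempty $Z$.

\begin{defn}
The \emph{congestion index} of the possibility relation is
\[
\kappa=\max_{\varnothing\ne Z\subseteq X}\ \sum_{t\in T}\frac{\rho_0(Z)-\rho_t(Z)}{\rho_0(Z)} .
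\]
\end{defn}

Each term is the fraction of the spare capacity of $Z$ that is lost when one type is given exclusive use of its alternatives. The index adds these fractions over types, in the part of the menu where the sum is largest. It depends only on the zero pattern of $M$.

\begin{thm}\label{thm:main}
Suppose that every type has an exclusive matching.

(i) If $K<\kappa$, then for generic admissible parameters a continuum of matrices $\Pi$ is consistent with the data.

(ii) If $K\ge2\lfloor\kappa\rfloor$, then the model is generically identifiable from $K$ markets.
\end{thm}

\begin{proof}
See Appendix \ref{app:main}.
\end{proof}

Clearly $\kappa\le r$. Taking $Z$ to be a single alternative, or all of $X$, gives
\begin{equation}\label{eq:obvious}
\kappa\ge\Delta
\qquad\text{and}\qquad
\kappa\ge\frac{\sum_t(|X_t|-1)}{n-r}.
\end{equation}
The second bound is the usual comparison of equations and unknowns. Each market adds $n-r$ more equations than unknowns, and $M$ has $\sum_t(|X_t|-1)$ free entries. Both bounds can be far from the truth.

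\begin{example}\label{ex:hub}
There are $\Delta\ge2$ product lines, each with $m$ products, and one further product $x$. Each line has $\Delta$ types of customer, all of whom may choose any product in the line. One of them may also choose $x$. Each of the others has one private alternative, which no other type chooses. Thus $r=\Delta^2$, and every type has an exclusive matching. The second bound in \eqref{eq:obvious} tends to $\Delta$ as $m$ grows.

However, no exclusive matching leaves $x$ spare. Either $x$ is reserved, or a whole line is reserved and the customer of that line who has no private alternative must take $x$. Hence $\kappa=\Delta^2$. By Theorem \ref{thm:main}(i) and Proposition \ref{prop:classical}(ii), exactly $\Delta^2$ markets are needed.
\end{example}

\subsection{Sharpness}

Example \ref{ex:hub} attains the lower bound. The upper bound is attained to within one market.

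\begin{prop}\label{prop:sharp}
For every integer $k\ge2$ and every $\varepsilon\in(0,1)$ there is a possibility relation with $k\le\kappa<k+\varepsilon$ that is generically identifiable from $2k-1$ markets and from no fewer.
\end{prop}

\begin{proof}
See Appendix \ref{app:sharp}.
\end{proof}

A finer index might narrow the gap. Remark \ref{rem:tensor} in the Appendix shows that an exact criterion, even for local identification, would also have to settle generic low-rank matrix completion.

\section{Balanced matchings}

The combinatorial part of Theorem \ref{thm:main} can be stated on its own. Give a real weight $w(x,s)$ to each pair with $x\in X_s$. The weight of a matching, exclusive or not, is the sum over its pairs.

\begin{thm}\label{thm:balanced}
Suppose that every type has an exclusive matching. There are weights for which the least-weight matching $\mu_0$ and the least-weight $t$-exclusive matchings $\mu_t$, $t\in T$, are unique and have the following properties:

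(i) $F(\mu_t)\subseteq F(\mu_0)$ for every $t$;

(ii) for every $x\in F(\mu_0)$, at most $2\lfloor\kappa\rfloor-1$ types $t$ have $x\notin F(\mu_t)$.
\end{thm}

\begin{proof}
See Appendix \ref{app:balanced}.
\end{proof}

To see the connection with identification, let type $s$ choose $x$ with probability proportional to $\epsilon^{w(x,s)}$, and let $\epsilon$ tend to zero. In the limit, the alternatives used by $\mu_0$ serve to solve for the type shares. Each spare alternative $x$ then supplies one linearized equation per market. These equations involve one unknown for each type $t$ with $x\notin F(\mu_t)$. By (ii), $2\lfloor\kappa\rfloor-1$ markets determine those unknowns. One more market eliminates any distant solutions.

The difficulty is that all $r+1$ matchings must be optimal for the \emph{same} weights, because they describe a single matrix $M$. The proof puts prices on the alternatives so that at most $\lfloor\kappa\rfloor$ types $t$ find any given alternative unavailable as a spare in every optimal $t$-exclusive matching. These prices leave many ties. The ties are then broken in an order that adds at most $\lfloor\kappa\rfloor-1$ further types at each alternative.

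\section{Two choice occasions}

Any observed characteristic that is independent of choice, given the type, can play the role of the market. A second choice by the same individual is one such characteristic. In the multi-occasion model of KMMP, two occasions yield the matrix
\[
S=M_1\diag(\pi)M_2^{\top},
\]
where $\pi$ is the type distribution and $M_j$ contains the type-level probabilities on occasion $j$.

\begin{cor}\label{cor:two}
Suppose that on the first occasion every type has an exclusive matching, and let $\kappa$ be the congestion index. Suppose that the second occasion has $K$ alternatives, each possible for every type. Then $(\pi,M_1,M_2)$ is generically identifiable from $S$ if $K\ge2\lfloor\kappa\rfloor$, and is not if $K<\kappa$.
\end{cor}

\begin{proof}
See Appendix \ref{app:two}.
\end{proof}

In particular, the second occasion may offer far fewer alternatives than there are types.

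\section{Applications}

\subsection{Niche products}

Suppose that the menu is large and each product appeals to only a few types.

\begin{cor}\label{cor:niche}
Suppose that $r\ge2$ and $|X_s\setminus X_t|\ge3\Delta$ for all distinct types $s,t$. Then every type has an exclusive matching and $\Delta\le\kappa\le2\Delta$. Hence $\Delta$ markets are necessary for generic identifiability, and $4\Delta$ are sufficient.
\end{cor}

\begin{proof}
See Appendix \ref{app:niche}.
\end{proof}

No type needs an alternative of its own, and neither the number of types nor the size of their supports enters the bounds.

An outside option open to all types forces $\kappa=r$. The analyst can then condition on the other alternatives and apply Theorem \ref{thm:main} to the smaller possibility relation, provided that it meets the hypotheses. She recovers the behavior of each type conditional on not taking the outside option. She also recovers the mass of each type that does not take it in each market, and hence the ratio of that type's shares in any two markets.

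\subsection{Local consideration}

Let the alternatives be numbered along a line, say by quality. Each type randomizes within a window of $\ell\ge3$ consecutive alternatives. The spacing of the windows has a large effect on the data required.

\begin{prop}\label{prop:window}
Let $T=\{1,\dots,r\}$.

(i) If $X_t=\{t,\dots,t+\ell-1\}$, then generic identifiability requires exactly $r$ markets.

(ii) If $X_t=\{2t-1,\dots,2t+\ell-2\}$, then $\ell$ markets suffice for every $r$. At least $\ell-1$ are required when $r>(\ell-2)^2$.
\end{prop}

\begin{proof}
See Appendix \ref{app:window}.
\end{proof}

In the first case, reserving one window pushes every other type toward an end of the line, so all types compete for the same spare capacity. In the second case the displacement is absorbed nearby.

\section{Concluding remarks}

Anonymous shares and a zero pattern can identify both the composition of each market and the behavior of each type. When they can, the number of markets required is governed, within a factor of two, by the congestion of the exclusive matchings.

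The results are generic, and they assume that type-level behavior is the same in every market. They do not help when one support contains another, as in the incomplete-preference model of KMMP, because Proposition \ref{prop:classical}(i) then applies. Three questions remain open here: whether $2\lfloor\kappa\rfloor-1$ markets always suffice, whether $\kappa$ can be computed efficiently, and whether the parameters can be recovered efficiently when $K<r$.

\clearpage
\appendix

\section{Proofs}

For $Z\subseteq X$, let $\R^Z$ denote the vectors in $\R^X$ supported on $Z$. Unit vectors are written $e_x$ and $e_t$, and $\col M$ is the column space of $M$. Let $M^{(t)}$ be the submatrix of $M$ with rows $X\setminus X_t$ and columns $T\setminus\{t\}$. Call $M$ \emph{regular} if every $M^{(t)}$ has independent columns.

A minor of $M$ is generically nonzero exactly when its columns can be matched to its rows, and it is identically zero otherwise. Hence a generic $M$ is regular when every type has an exclusive matching.

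If $M$ is regular and $Mg\in\R^{X_t}$, then $g_s=0$ for all $s\ne t$. Therefore
\begin{equation}\label{eq:regular}
M\text{ has rank }r,\qquad \col M\cap\R^{X_t}=\R m_t\quad\text{for all }t.
\end{equation}
Consequently, if $M$ is regular and $M'$ is admissible, then
\begin{equation}\label{eq:span}
\col M\subseteq\col M'\quad\Longrightarrow\quad M'=M.
\end{equation}
Indeed, the two spaces must be equal, so each column of $M'$ is a multiple of the corresponding column of $M$, and both sum to one.

\subsection{Proof of Proposition \ref{prop:classical}}\label{app:classical}

\begin{proof}
(i) The columns of $M^{(t)}$ are dependent. So there is $g\ne0$ with $Mg\in\R^{X_t}$, and we may adjust $g_t$ so that the entries of $g$ sum to zero. Put $A=I+\epsilon ge_t^\top$. For small $\epsilon\ne0$ the pair $(MA,A^{-1}\Pi)$ is admissible and has the same product. Row $t$ of $\Pi$ is nonzero, so $A^{-1}\Pi\ne\Pi$.

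(ii) Generically $M$ is regular and $\Pi$ is invertible. If $M\Pi=M'\Pi'$, then $\col M\subseteq\col M'$. Hence $M'=M$ by \eqref{eq:span}, and then $\Pi'=\Pi$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

Assume that every type has an exclusive matching. For regular $M$, put $E=\R^X/\col M$. Let $y_x$ be the image of $e_x$ in $E$, let $Y_Z$ be the span of $\{y_x:x\in Z\}$, and let $W_t=Y_{X_t}$. Write $v_t\in\R^K$ for row $t$ of $\Pi$. Subspaces are called \emph{independent} if their sum is direct.

\begin{lem}\label{lem:linear}
(a) Suppose that the subspaces $W_t\otimes v_t$ of $E\otimes\R^K$, $t\in T$, are dependent for generic admissible $(M,\Pi)$. Then generically a continuum of matrices $\Pi$ is consistent with the data from $K$ markets.

(b) Suppose that they are independent for some regular admissible $M$ and some vectors $v_t\in\R^K$. Then the model is generically identifiable from $K+1$ or more markets.
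\end{lem}

\begin{proof}
The derivative of $f(M,\Pi)=M\Pi$ sends $(\dot M,\dot\Pi)$ to $\dot M\Pi+M\dot\Pi$. Here all columns of $\dot M$ and $\dot\Pi$ sum to zero, and $\dot m_t\in\R^{X_t}$. Let $M$ be regular. By \eqref{eq:regular}, the quotient map $\dot m_t\mapsto[\dot m_t]$ is an isomorphism from the zero-sum vectors of $\R^{X_t}$ onto $W_t$.

Given $\dot M$, the equation $\dot M\Pi+M\dot\Pi=0$ has a solution $\dot\Pi$ if and only if $\sum_t[\dot m_t]\otimes v_t=0$. The solution is unique, and summing the rows of the equation shows that its columns sum to zero. Thus the derivative is injective exactly when the subspaces $W_t\otimes v_t$ are independent.

(a) Suppose first that $|T_x|>K$ for some $x$. Choose $g\ne0$ supported on $T_x$ with $g^\top\Pi=0$, and put $D=I+\epsilon\diag(g)$. For small $\epsilon$, the pair $\big((M+\epsilon e_xg^\top)D^{-1},D\Pi\big)$ is admissible and has the same product. The matrices $D\Pi$ are distinct for distinct $\epsilon$.

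Now suppose that $|T_x|\le K$ for all $x$. By the constant rank theorem, the fiber of $f$ through a generic point contains a curve through that point. Near a generic point the vectors $v_t$, $t\in T_x$, are independent for each $x$, so $P$ and $\Pi$ determine $M$ row by row. Hence $\Pi$ varies along the curve.

(b) Independence is the nonvanishing of a polynomial in the $v_t$, so it holds for some positive vectors. Rescaling the coordinates of $\R^K$ makes them the rows of an admissible $\Pi$. The derivative of $f$ is then injective at one point, and so outside a proper subvariety $\Sigma$.

The semialgebraic set $f(\Sigma)$ has lower dimension than the parameter space. So does $f^{-1}(f(\Sigma))$, because $f$ is an immersion off $\Sigma$. Outside this set every fiber is discrete and semialgebraic, hence finite.

Generically, then, the first $K$ markets leave finitely many candidates $M'$. By \eqref{eq:span}, for each candidate $M'\ne M$ the set $\{\pi:M\pi\in\col M'\}$ is a proper linear subspace of $\R^T$. Almost every type distribution in market $K+1$ avoids all these subspaces. This identifies $M$, and with it the type distribution in every market. The exceptional parameters form a semialgebraic set that is null by Fubini's theorem. Such a set lies in a proper subvariety.
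\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(i) Let $M$ be generic. The vectors $y_x$, $x\in F$, form a basis of $E$ exactly when the rows of $M$ outside $F$ form an invertible matrix. This happens exactly when $F$ is the spare set of a matching. In the same way, their images form a basis of $E/W_t$ exactly when $F$ is the spare set of a $t$-exclusive matching. The dimensions of $Y_Z$ and of its image in $E/W_t$ are therefore $\rho_0(Z)$ and $\rho_t(Z)$. Hence
\begin{equation}\label{eq:dim}
\dim(Y_Z\cap W_t)=\rho_0(Z)-\rho_t(Z).
\end{equation}
If $K<\kappa$, then for some $Z$ the dimensions of the spaces $(Y_Z\cap W_t)\otimes v_t$ sum to more than $K\rho_0(Z)$. They all lie in $Y_Z\otimes\R^K$, which has dimension $K\rho_0(Z)$. So they are dependent, and Lemma \ref{lem:linear}(a) applies.

(ii) Take the weights $w$ of Theorem \ref{thm:balanced}, and write $F_0=F(\mu_0)$ and $F_t=F(\mu_t)$. Let $M$ have entries $\epsilon^{w(x,s)}$ for $x\in X_s$. We may leave the columns unnormalized, since rescaling them changes neither $E$ nor any $W_t$. By uniqueness of the least-weight matchings, for small $\epsilon>0$ the matrix $M$ is regular and $\{y_x:x\in F_0\}$ is a basis of $E$. Use this basis to identify $E$ with $\R^{F_0}$.

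Fix $t$, and let $F\subseteq F_0$ have $|F|=|F_t|$. Consider the Pl\"ucker coordinate of $W_t$ indexed by $F_0\setminus F$, that is, the minor of a basis matrix of $W_t$ on these rows. Up to sign and a nonzero factor that does not depend on $F$, it is the determinant with columns
\[
m_s\ (s\ne t),\qquad e_x\ (x\in X_t),\qquad e_x\ (x\in F).
\]
This determinant is a signed sum of the terms $\epsilon^{w(\nu)}$ over the $t$-exclusive matchings $\nu$ with $F(\nu)=F$. As $\epsilon\to0$, the coordinate with $F=F_t$ dominates all others. Therefore $W_t$ converges to the coordinate subspace $\R^{F_0\setminus F_t}$.

Let $K_0=2\lfloor\kappa\rfloor-1$, and choose vectors $v_t\in\R^{K_0}$ of which any $K_0$ or fewer are independent. By Theorem \ref{thm:balanced}(ii), each $x\in F_0$ lies in at most $K_0$ of the sets $F_0\setminus F_t$. The subspaces $\R^{F_0\setminus F_t}\otimes v_t$ are thus independent, as can be seen one coordinate $x$ at a time. Independence is an open condition, so the subspaces $W_t\otimes v_t$ are independent for small $\epsilon$. Now apply Lemma \ref{lem:linear}(b).
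\end{proof}

\begin{rem}\label{rem:tensor}
Let $H$ be a bipartite graph between sets $X_0$ and $T_0$, with degrees in $T_0$ between $1$ and $b$. Let each $t\in T_0$ be a type that may choose its neighbors and one private alternative. Add a set $B$ of $b$ alternatives, and for each $x\in X_0$ add a type with support $\{x\}\cup B$. Then $E\cong\R^b$, the vectors $y_x$ for $x\in X_0$ are generic, and each added type has $W_t=E$. With $K+|X_0|$ markets, the derivative is therefore generically injective if and only if the generic tensors $y_x\otimes v_t\in\R^b\otimes\R^K$, $(x,t)\in H$, are independent. This independence problem is dual to bipartite rigidity, which includes generic low-rank matrix completion \cite{BDGGZ}. I know of no general combinatorial solution to it.
\end{rem}

\subsection{Proof of Proposition \ref{prop:sharp}}\label{app:sharp}

\begin{proof}
Take disjoint sets $A$ and $B$ of $m>(k-1)/\varepsilon$ alternatives each. One type $s$ has support $A\cup B$. A further $k-1$ types each have support $A$ plus a private alternative, and $k-1$ types each have support $B$ plus a private alternative. Every type has an exclusive matching, so $r=2k-1$ markets suffice. Also $\kappa\ge\Delta=k$.

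Let $M$ be generic. Eliminating the private alternatives gives $E\cong\R^{A\cup B}/\R m_s$. We have $W_s=E$, and the other $W_t$ equal $Y_A$ or $Y_B$. The intersection $L=Y_A\cap Y_B$ is the line spanned by the image of the restriction of $m_s$ to $A$. All $2k-1$ spaces $W_t$ contain $L$. If $K<2k-1$, the spaces $W_t\otimes v_t$ are therefore dependent, and identification fails by Lemma \ref{lem:linear}(a).

For any $Z$ we can write $Y_Z=U_A+U_B$, where $U_A\subseteq Y_A$ is spanned by images of elements of $A$ and of private alternatives of the types attached to $A$, and likewise for $U_B$. If $L\subseteq Y_Z$, then $L\subseteq U_A$ or $L\subseteq U_B$, because the two summands of a vector of $L$ must both lie in $Y_A\cap Y_B$. Since $m_s$ is generic, this forces $U_A=Y_A$ or $U_B=Y_B$, and so $\dim Y_Z\ge m$. In all cases, then,
\[
\dim(Y_Z\cap Y_A)+\dim(Y_Z\cap Y_B)\le\dim Y_Z+\dim(Y_Z\cap L)\le\Big(1+\frac1m\Big)\dim Y_Z .
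\]
By \eqref{eq:dim}, $\kappa\le1+(k-1)(1+1/m)<k+\varepsilon$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:balanced}}\label{app:balanced}

The proof uses two published results.

\emph{Strict complementarity} (Goldman and Tucker \cite{GT}). A solvable linear program has an optimal dual solution that is positive on exactly those inequality constraints that bind at every primal optimum.

\emph{Pendant pairs} (Queyranne \cite{Queyranne}, applied to the cut function of a hypergraph). Say that a hyperedge \emph{crosses} a set of vertices if it meets both the set and its complement. Every hypergraph with at least two vertices, possibly with repeated hyperedges, has distinct vertices $C,C'$ with the following property: any set containing exactly one of them is crossed by at least as many hyperedges as $\{C\}$ is.

\begin{proof}
Put $k=\lfloor\kappa\rfloor$. Regard the pairs $(x,s)$ with $x\in X_s$ as the edges of a bipartite graph. For brevity, call a matching a \emph{$0$-matching} and a $t$-exclusive matching a \emph{$t$-matching}.

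Fix real costs $c(e)$ on the edges that are linearly independent over $\Q$. Given prices $\tau\in\R^X$, give the edge $(x,s)$ the weight $c(x,s)+\tau_x$. Write $\tau(Z)$ for the total price of a set $Z$. For $t\in T\cup\{0\}$, a $t$-matching has least weight exactly when it attains
\[
V_t(\tau)=\max_\nu\ \big[\tau(F(\nu))-c(\nu)\big],
\]
where $\nu$ ranges over $t$-matchings. Call such a $t$-matching \emph{optimal}.

\medskip
\noindent\emph{Step 1: at any prices, an alternative that is spare in some optimal $t$-matching is spare in some optimal $0$-matching.}

Let $x$ be spare in an optimal $t$-matching $\nu$, and let $\mu$ be an optimal $0$-matching that uses $x$. Starting at $x$, follow edges of $\mu$ and $\nu$ alternately. All alternatives on this path lie outside $X_t$, so the path never reaches the type $t$. It therefore ends at an alternative that $\mu$ does not use. Exchanging the edges of $\mu$ and $\nu$ along the path gives a $t$-matching and a $0$-matching in which $x$ is spare. Their total weight is unchanged, so both are optimal.

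\medskip
\noindent\emph{Step 2: choice of prices.}

Say that $t\in T$ \emph{blocks} $x$ if $x$ is spare in no optimal $t$-matching. In particular, $t$ blocks every element of $X_t$. Let $Q_x$ be the set of types that block $x$. We find prices such that, for every $x$,
\begin{equation}\label{eq:prices}
x\text{ is spare in some optimal $0$-matching},\qquad\text{and}\qquad |Q_x|\le k .
\end{equation}

Choose $\lambda$ with $\kappa<\lambda<k+1$, and put
\[
\Psi(\tau)=\sum_{t\in T}V_t(\tau)-(r-\lambda)V_0(\tau).
\]
The spare sets of the $t$-matchings are the bases of a matroid with rank function $\rho_t$; the proof of Theorem \ref{thm:main}(i) represents it by vectors. Let $\tau\ge0$ and $Z_a=\{x:\tau_x>a\}$. By the greedy algorithm, $V_t(\tau)$ differs from $\int_0^\infty\rho_t(Z_a)\,da$ by an amount bounded independently of $\tau$. For nonempty $Z$, the definition of $\kappa$ gives
\[
\sum_{t\in T}\rho_t(Z)-(r-\lambda)\rho_0(Z)\ \ge\ (\lambda-\kappa)\rho_0(Z)\ \ge\ \lambda-\kappa .
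\]
Hence $\Psi(\tau)\ge(\lambda-\kappa)\max_x\tau_x-\text{constant}$ for $\tau\ge0$. The minimizers of $\Psi$ on $\{\tau\ge0\}$ thus form a nonempty compact set. Fix a minimizer $\tau$ for which $\tau(X)$ is largest.

Raise $\tau_x$ by a small $\delta>0$. Then $V_t$ rises by $\delta$ if $x$ is spare in some optimal $t$-matching, and is unchanged otherwise. If $x$ were spare in no optimal $0$-matching, then by Step 1 no $V_t$ would change. This would give a minimizer with larger $\tau(X)$. So the first part of \eqref{eq:prices} holds, and $\Psi$ changes by
\[
\delta\big[(r-|Q_x|)-(r-\lambda)\big]=\delta(\lambda-|Q_x|).
\]
This is nonnegative, so $|Q_x|\le k$. From now on, ``optimal'' and ``blocks'' refer to these prices.

\medskip
\noindent\emph{Step 3: the structure of the ties.}

Finding an optimal $t$-matching is an assignment problem, a linear program with integral vertices. By strict complementarity, for each $t\in T$ there are surcharges $q^t_x\ge0$ on $X\setminus X_t$ as follows. The surcharge $q^t_x$ is positive exactly when $t$ blocks $x$. Let $G_t$ be the graph that joins each $s\ne t$ to the alternatives minimizing $c(x,s)+\tau_x+q^t_x$ over $X_s\setminus X_t$. Then a $t$-matching is optimal if and only if it lies in $G_t$ and uses every alternative with a positive surcharge.

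For $0$-matchings all surcharges vanish, by \eqref{eq:prices}. Let $G$ be the graph on $X\cup T$ that joins each type $s$ to the alternatives minimizing $c(x,s)+\tau_x$ over $X_s$. The optimal $0$-matchings are those contained in $G$. By \eqref{eq:prices}, every type has at least two neighbors in $G$. A cycle in $G$ would give a rational relation among the costs, so $G$ is a forest. Its components will be called \emph{trees}.

Say that $t$ \emph{displaces} a type $s\ne t$ if $t$ blocks all $G$-neighbors of $s$. The definition of $G_t$ gives
\begin{equation}\label{eq:undisplaced}
\begin{minipage}{0.8\textwidth}
if $s\ne t$ is not displaced by $t$, then its $G_t$-neighbors are exactly those $G$-neighbors that $t$ does not block.
\end{minipage}
\end{equation}
Let $d_s$ be the number of types that displace $s$. These types, and $s$ itself, block every $G$-neighbor of $s$. So for any two such neighbors $x,x'$,
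\begin{equation}\label{eq:overlap}
|Q_x\cap Q_{x'}|\ge d_s+1,\qquad\text{and in particular}\quad d_s\le k-1 .
\end{equation}

For each edge $e$, choose a $\Q$-linear functional on the $\Q$-span of all costs and prices that equals $1$ at $c(e)$ and $0$ at every other cost. Let $\xi_e(x)$ be its value at $\tau_x$.

Call a path between alternatives \emph{tied} if it lies in $G$, or if it lies in some $G_t$ and $t$ blocks neither endpoint. Each type on a tied path is indifferent between its two neighbors on the path. Adding these equalities along a tied path from $x$ to $x'$ expresses $\tau_{x'}-\tau_x$ as the alternating sum of the costs on the path. Therefore
\begin{equation}\label{eq:xi}
\xi_e(x')-\xi_e(x)=
\begin{cases}
\phantom{-}1&\text{if the path traverses $e$ from alternative to type,}\\
-1&\text{if it traverses $e$ from type to alternative,}\\
\phantom{-}0&\text{if it does not contain $e$.}
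\end{cases}
\end{equation}
In particular, if $e\notin G$, then $\xi_e$ is constant on the alternatives of each tree.

\medskip
\noindent\emph{Step 4: ordering and rooting the trees.}

We remove the trees one at a time. Let $\mathcal R$ be the family of trees not yet removed. For $t\in T$, a \emph{$t$-terminal} is an alternative that lies in a tree of $\mathcal R$ and is not blocked by $t$.

Delete from $G_t$ the $t$-terminals, and also the types in trees of $\mathcal R$ that $t$ does not displace. By \eqref{eq:undisplaced}, all $G_t$-neighbors of the deleted types are $t$-terminals. A component of the remaining graph is a \emph{link of $t$} if it is adjacent in $G_t$ to at least two $t$-terminals. These terminals are its \emph{ends}. Links of different types are counted separately. Any two ends of a link are joined by a tied path through the link. Links have two further properties.

\begin{itemize}
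\item[(L1)] \emph{The ends of a link lie in distinct trees.} A $G$-neighbor of a $t$-terminal lies in the same tree and is not displaced by $t$, so it has been deleted. Hence a tied path through a link begins with an edge $e\notin G$. By \eqref{eq:xi}, $\xi_e$ differs at its two endpoints.

\item[(L2)] \emph{For each type $s$ there are at most $d_s$ exceptional links, such that on the ends of any other link $\xi_e$ is constant for every edge $e\notin G$ at $s$. If $s$ lies in a tree of $\mathcal R$, the same holds for every edge $e$ at $s$.} Indeed, in either case a tied path through a link of $t$ can use $e$ only if the link contains $s$ and $t$ displaces $s$. Each such $t$ has at most one link containing $s$.
\end{itemize}

For a set $U$ of vertices within one tree, let $N(U)$ be the number of links with an end in $U$. By (L1), $N$ is additive on each tree. We show that some tree $C\in\mathcal R$ can be rooted at an alternative so that
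\begin{equation}\label{eq:root}
N(C)\le k-1,\qquad N(\text{descendants of }s)\le d_s\quad\text{for every type $s$ in $C$.}
\end{equation}

If $\mathcal R$ contains only one tree, there are no links and any root will do. Otherwise form the hypergraph on $\mathcal R$ that has, for each link, a hyperedge consisting of the trees that contain its ends. Let $C,C'$ be a pendant pair. Every subfamily containing exactly one of $C,C'$ is then crossed by at least $N(C)$ links.

For the first inequality in \eqref{eq:root}, we may assume that $N(C)>0$. Then $C$ and $C'$ are connected in the hypergraph, so some concatenation of tied paths leads from $C$ to $C'$. This walk leaves the vertex set of $C$ once more often than it enters it. Hence some edge $e=(x,s)$ outside $G$ is traversed more often in one direction than in the other. By \eqref{eq:xi}, $\xi_e$ takes different values on $C$ and $C'$. Consider the trees in $\mathcal R$ on which $\xi_e$ takes the same value as on $C'$. By (L2), at most $d_s$ links cross this subfamily. So $N(C)\le d_s\le k-1$.

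Next let $s$ be any type in $C$. Call the components of $C-s$ the \emph{branches} at $s$. Let $\xi_s(x)$ be the vector of the values $\xi_e(x)$ over all edges $e$ at $s$. By \eqref{eq:xi}, $\xi_s$ is constant on every tree other than $C$. It is also constant on each branch, with different values on different branches.

Let $\mathcal S$ be the family of trees in $\mathcal R\setminus\{C\}$ on which $\xi_s$ takes the same value as on $C'$. At least $N(C)$ links cross $\mathcal S$. By (L2), $\xi_s$ is constant on the ends of all but at most $d_s$ of them. A crossing link on whose ends $\xi_s$ is constant must have an end in $C$, in a branch on which $\xi_s$ takes the same value as on $C'$. There is at most one such branch. Therefore
\begin{equation}\label{eq:branch}
N(C)\le d_s+\max\{N(B):B\text{ is a branch at }s\}.
\end{equation}

Root $C$ at an alternative $x_0$ that minimizes $\sum_x N(\{x\})\operatorname{dist}(x_0,x)$, the sum running over the alternatives of $C$. We check that, at every type, the branch containing $x_0$ has the largest value of $N$. Let $s_0$ be adjacent to $x_0$, and let $x_1$ be another neighbor of $s_0$. Write $B_0,B_1$ for the branches at $s_0$ containing $x_0,x_1$. Moving the root to $x_1$ changes the sum by $2N(B_0)-2N(B_1)$, so $N(B_0)\ge N(B_1)$. At a type inside $B_1$, the branch containing $x_0$ includes $B_0$, and every other branch lies inside $B_1$. This proves the assertion. Together with \eqref{eq:branch}, it gives the second inequality in \eqref{eq:root}.

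Remove $C$ from $\mathcal R$ and repeat, defining terminals and links anew at each stage. At the end, list the alternatives tree by tree, in the \emph{reverse} order of removal. Within a tree, list them by increasing distance from the root. At the stage when $C$ was removed, $\mathcal R$ consisted of $C$ and the trees listed before it.

\medskip
\noindent\emph{Step 5: breaking the ties.}

Add $\delta2^{-i}$ to the price of the $i$th alternative in the list, and let $w$ be the resulting edge weights. For small $\delta>0$, a $t$-matching of least $w$-weight is an optimal $t$-matching that maximizes the sum of $2^{-i}$ over its spare alternatives. This determines its spare set. Distinct $t$-matchings with the same spare set have distinct costs, so the $t$-matching is unique. Call it $\mu_t$. Step 1, applied at the new prices, gives part (i) of the theorem.

Under $\mu_0$ each type takes its last child in the list. Indeed, this is its cheapest alternative, and different types have different children. So each $x\in F(\mu_0)$ is a root, or is a child of a type but not its last child.

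Fix $x\in F(\mu_0)$ and let $C$ be its tree. Use the terminals and links of the stage at which $C$ was removed.

\smallskip
\noindent\emph{Claim.} Suppose that $y\in C$ is not blocked by $t$, and that $\mu_t$ assigns $y$ to a type that is not the parent of $y$. Then $t$ has a link with an end at $y$ or at a descendant of $y$.

\smallskip
Some optimal $t$-matching leaves $y$ spare. Its symmetric difference with $\mu_t$ contains a path in $G_t$ that starts with the $\mu_t$-edge at $y$ and ends at some $y'\in F(\mu_t)$. Switching $\mu_t$ along this path gives an optimal $t$-matching in which $y$ is spare in place of $y'$. By the tie-breaking rule, $y'$ comes before $y$ in the list. Since $t$ does not block $y'$, it is a $t$-terminal.

By \eqref{eq:undisplaced}, as long as the path meets only types that $t$ does not displace, it descends in $C$ through $t$-terminals. It cannot end in this way, because the descendants of $y$ come after $y$ in the list. So it steps from a $t$-terminal $z$, equal to $y$ or descended from it, to a displaced type. That type belongs to the graph left after the deletions of Step 4. The path must leave the component of that type through another $t$-terminal. This component is a link with an end at $z$, which proves the claim.

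\smallskip
We now count the types $t$ with $x\notin F(\mu_t)$.

Suppose that $x$ is the root. Each such $t$ either blocks $x$ or, by the claim, has a link with an end in $C$. By \eqref{eq:prices} and \eqref{eq:root}, there are at most $k+(k-1)$ such types.

Otherwise let $s$ be the parent of $x$, and let $x'\ne x$ be the last child of $s$. Consider a type $t\notin Q_x\cup Q_{x'}$ with $x\notin F(\mu_t)$. Then $t\ne s$, both $x$ and $x'$ are $G_t$-neighbors of $s$, and $\mu_t$ uses $x$. If $\mu_t(s)=x$, then $\mu_t$ must also use $x'$, since otherwise moving $s$ to $x'$ would lower the weight. In every case, one of $x,x'$ is assigned to a type other than $s$. By the claim, $t$ has a link with an end among the descendants of $s$. By \eqref{eq:root}, at most $d_s$ types have such a link. Using \eqref{eq:prices} and \eqref{eq:overlap}, the number of types with $x\notin F(\mu_t)$ is therefore at most
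\[
|Q_x\cup Q_{x'}|+d_s\ \le\ 2k-(d_s+1)+d_s\ =\ 2k-1 .
\]
This proves part (ii).
\end{proof}

\subsection{Proof of Corollary \ref{cor:two}}\label{app:two}

\begin{proof}
The column sums of $S$ reveal $u=M_2\pi$. Put $\Pi=\diag(\pi)M_2^\top\diag(u)^{-1}$, so that $S\diag(u)^{-1}=M_1\Pi$. The map $(\pi,M_2)\mapsto(u,\Pi)$ is Bayes' rule. It is a bijection between the strictly positive parameters on the two sides, and it is rational in both directions, so it preserves genericity. The result now follows from Theorem \ref{thm:main}.
\end{proof}

\subsection{Proof of Corollary \ref{cor:niche}}\label{app:niche}

\begin{proof}
By Hall's theorem, types that each have at least $\Delta$ possible alternatives in a set $U$ can be matched into $U$. In particular, exclusive matchings exist. The bound $\kappa\ge\Delta$ is in \eqref{eq:obvious}.

For $Y\subseteq X$, let $S(Y)$ be the set of types with more than $2\Delta$ possible alternatives in $Y$. Counting pairs gives $|S(Y)|\le|Y|/2$.

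Fix a nonempty $Z$. Start with $Y=Z$ and the empty partial matching. Use augmenting paths to enlarge the partial matching to a maximum one from $S(Y)$ into $X\setminus Z$. Replace $Y$ by the union of $Z$ and its image, and repeat. The set $Y$ only grows, so the process stops. Write $\sigma$ for the final partial matching, $S=S(Y)$, and $h=|Y|-|S|\ge|Y|/2$.

Every matching sends at least $|S|-|Y\setminus Z|$ members of $S$ into $Z$. Hence $\rho_0(Z)\le h$.

Now fix $t$. Each type outside $S\cup\{t\}$ has at least $\Delta$ possible alternatives outside $Y\cup X_t$, so these types can be matched there. Add the pairs of $\sigma$ whose alternatives lie outside $X_t$. The result is a partial $t$-exclusive matching that avoids $Z$ and leaves at most $|S|-|Y\setminus(Z\cup X_t)|$ types other than $t$ unmatched. Complete it by augmenting paths, each of which uses one more alternative. This gives
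\[
\rho_t(Z)\ \ge\ |Z\setminus X_t|-|S|+|Y\setminus(Z\cup X_t)|\ =\ h-|Y\cap X_t| .
\]
The same argument with nothing reserved gives $\rho_0(Z)\ge h$. Therefore
\[
\sum_t\frac{\rho_0(Z)-\rho_t(Z)}{\rho_0(Z)}\le\frac{\sum_t|Y\cap X_t|}{h}\le\frac{\Delta|Y|}{|Y|/2}=2\Delta .
\]
The statements about markets follow from Theorem \ref{thm:main}.
\end{proof}

\subsection{Proof of Proposition \ref{prop:window}}\label{app:window}

\begin{proof}
(i) A $t$-exclusive matching sends $s<t$ to $s$ and $s>t$ to $s+\ell-1$. Since $n-r=\ell-1$, the second bound in \eqref{eq:obvious} gives $\kappa=r$. Apply Theorem \ref{thm:main}(i) and Proposition \ref{prop:classical}(ii).

(ii) Fix a residue class modulo $\ell-1$, and let $Q$ be the set of types in it. Their windows are disjoint. For a type $s\notin Q$, let $t$ be the largest integer below $s$ in the residue class, possibly not positive. Assign to $s$ the alternative $s+t+\ell-2$. It belongs to $X_s$, and it lies strictly between $2t+\ell-2$ and $2(t+\ell-1)-1$. This matches the types outside $Q$ to alternatives outside all windows of $Q$. In particular, every type has an exclusive matching.

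Let $M$ be generic, and suppose that $\sum_{t\in Q}z_t=Mg$ with $z_t\in\R^{X_t}$. The rows outside the windows of $Q$ give $g_s=0$ for $s\notin Q$. Since the windows are disjoint, $z_t=g_tm_t$ for each $t\in Q$. So the spaces $W_t$, $t\in Q$, are independent.

Let $v_t$ be the unit vector of $\R^{\ell-1}$ indexed by the residue of $t$. The spaces $W_t\otimes v_t$ are then independent, and $\ell$ markets suffice by Lemma \ref{lem:linear}(b). Finally, \eqref{eq:obvious} gives $\kappa\ge r(\ell-1)/(r+\ell-2)$, which exceeds $\ell-2$ when $r>(\ell-2)^2$.
\end{proof}

\end{document}
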